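# Non-Convex Paving: Where Hardware Dependence Ends in Byzantine-Resilient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

ARGO lets weak devices train a model with $d$ parameters by working on a random block of $b$ coordinates. Its known guarantees keep improving all the way to $b=d$. We ask at which block size better hardware stops helping. The obstacle is that Byzantine workers see the block before answering, and can steer the update toward directions of high curvature. We show that this gains them almost nothing. If the partial derivatives of a possibly non-convex loss are $L$-Lipschitz and its gradient is $\Lambda$-Lipschitz, then the worst update in a box over a random block meets an expected curvature of $\tilde O(L+\Lambda b/d)$. This extends a paving property of matrices to arbitrary smooth functions. It follows that ARGO comes within $\varepsilon$ of its error floor in $\tilde O((Ld/b+\Lambda)/\varepsilon^2)$ iterations, which we match with a lower bound for zero-respecting servers in high dimension. Under ARGO's own smoothness assumption, $\sqrt d$ coordinates therefore give the worst-case speed of full gradients, up to a nearly logarithmic factor.

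*Keywords:* Distributed learning, Hardware heterogeneity, Byzantine resilience, Random paving

## 1. Introduction

Phones hold much of the data on which large models could be trained, but they can seldom afford a full gradient, and some of them cannot be trusted. The ARGO algorithm of Boubouh, Boussetta, Guerraoui and Maurer [1] addresses both problems. The server publishes a random order of the $d$ weights, each worker handles a prefix that fits its hardware, and a robust rule aggregates the answers coordinate by coordinate.

The experiments of [1] show nearly the same convergence on weak and on powerful hardware. The theory does not. With $L$-Lipschitz partial derivatives, the curvature of the loss on a block of $b$ coordinates can be $\sqrt b\,L$. The learning rate is chosen accordingly, and the best resulting iteration bound is proportional to $dL/\sqrt b$.

One might hope that a random block rarely meets this curvature. However, Byzantine workers answer after seeing the block. They can bias each aggregated coordinate in a direction of their choice, and the Hessian of a non-convex loss can be different wherever they move the iterate. This leads to our question: *how many coordinates must a worker compute before better hardware stops speeding up ARGO under attack?*

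The answer is $dL/\Lambda$, up to a nearly logarithmic factor, where $\Lambda$ is the Lipschitz constant of the gradient. For the class of losses considered in [1], this is $\sqrt d$. Our main contribution is the inequality behind this answer (Theorem 1). It bounds the Taylor remainder of any smooth function at a point chosen adversarially over a random block.

## 2. Related Work

Byzantine resilience has been combined with gradient sparsification in Byz-DASHA-PAGE [2] and in RoSDHB [3], which shares one random mask among the workers as ARGO does. Both reach the optimal error floor identified in [4]. With a constant fraction of Byzantine workers, their iteration bounds are proportional to $\Lambda d/b$. Like [5], we treat the aggregate as an inexact gradient.

The analysis of parallel coordinate descent [6, 7] allows large learning rates for a displacement that is fixed *before* the block is drawn. The constant $L$, and a threshold of order $\sqrt d$, also appear in asynchronous coordinate descent on convex losses [8, 9].

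The closest mathematical results bound norms of random submatrices [10, 11, 12]. In particular, the cut-norm estimate of Rudelson and Vershynin [11] is the quadratic prototype of Theorem 1. Such arguments use a fixed matrix and the convexity of a norm, and we have neither. We rely instead on van Handel's comparison theorem [13] and on the coupling with which Hua, Song and Tudose [14] solved Talagrand's convexity problem.

Those two tools concern subgaussian vectors. Applied directly to a sparse update, they charge for all $d$ coordinates instead of $b$. We overcome this by spreading the update over larger and larger random sets while tracking how much information is revealed about the block. We know of no earlier bound of this kind for non-quadratic, non-convex functions.

## 3. Preliminaries

A trusted server coordinates $n$ workers, of which at most $f$ are Byzantine. Byzantine workers know the data and all random choices made so far. The server minimizes $\mathcal L(w)$, the average of $\ell(w,x)$ over the data of the correct workers. We write $\mathcal L^*=\inf\mathcal L$ and $D_0=\mathcal L(w_1)-\mathcal L^*<\infty$.

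Vector norms are Euclidean unless marked otherwise. The vector $[w]_B$ is $w$ with the coordinates outside $B$ set to zero.

### 3.1. Device heterogeneity

Worker $i$ has computation rate $\lambda_i$ and uses mini-batches of size $s_i\ge s$ from its dataset $\mathcal S_i$. Within the waiting time $\tau$, it handles $b_i=\min\{\lfloor\lambda_i\tau/s_i\rfloor,d\}\ge1$ coordinates. We denote its mini-batch gradient by $G_i$.

### 3.2. Masking schemes

A worker with block $B$ evaluates its gradient at the sub-model $[w]_B$. For this mask, the bias condition of [1, Definition 1] reads as follows.

**Definition 1.** The masking of size $b_i$ is *$\epsilon$-controlled* if $|\mathbb E\,\partial_j\ell([w]_B,x)-\partial_j\ell(w,x)|\le\epsilon$ for all $w,x,j$, where $B$ is uniform among the sets of size $b_i$ containing $j$.

Since this holds at every $w$, it also controls each individual mask.

**Lemma 1.** *If $b_i<d$ and the masking is $\epsilon$-controlled, then for every $B\ni j$,*
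$$|\partial_j\ell([w]_B,x)-\partial_j\ell(w,x)|\le 2\epsilon\Big(1+\frac{1+\ln d}{\ln(d/b_i)}\Big).$$

*Proof.* Let $\phi=\partial_j\ell(\cdot,x)$, and let $I_t$ be the intersection of $t$ independent sets as in Definition 1, with $I_0=[d]$. Then
$$|\mathbb E\phi([w]_{I_{t+1}})-\mathbb E\phi([w]_{I_t})|\le\epsilon\,\mathbb P(I_t\ne\{j\})\le\epsilon\min\{1,d(b_i/d)^t\}.$$
Summing over $t\geq 0$ and comparing with an integral bounds $|\phi(w)-\phi([w]_{\{j\}})|$ by half of the stated quantity. Apply this to both $w$ and $[w]_B$. □

Let $\bar\epsilon$ be the largest of these bounds over the correct workers, counting zero for those that use no mask. If $d\ge3$ and all $b_i\le\sqrt d$, then $\bar\epsilon\le10\epsilon$.

### 3.3. Robust aggregation

At iteration $k$, let $C_k$ be the random order, $\mathcal B_k$ the updated block and $\mathrm{AG}_k$ the aggregate. Let $\mathbb E_k$ denote expectation given all earlier iterations.

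**Definition 2.** An execution has *$(U,V)$-bounded errors* if at each iteration there is a random vector $r\in\mathbb R_+^d$, independent of $C_k$ given the past, such that
$$|\{\mathrm{AG}_k\}_j-\partial_j\mathcal L(w_k)|\le r_j\quad(j\in\mathcal B_k),\qquad \mathbb E_k\|r\|^2\le U+V\|\nabla\mathcal L(w_k)\|^2.$$

Only the bounds $r_j$ are independent of the order. The errors themselves may depend on it arbitrarily.

### 3.4. Assumptions

We use the four assumptions of [1], with constants taken uniformly over workers and parameters.

**Assumption 1** (Smoothness). Each $\partial_j\mathcal L$ is $L$-Lipschitz on $\mathbb R^d$.

We let $\Lambda\in[L,\sqrt d\,L]$ be a Lipschitz constant of $\nabla\mathcal L$. The value $\Lambda=\sqrt d\,L$ is always valid.

**Assumption 2** (Strong convexity). $\mathcal L$ is $\mu$-strongly convex. We use this only where stated.

**Assumption 3** (Bounded bias). For correct $i$, $|\mathbb E_{x\sim\mathcal S_i}\partial_j\ell(w,x)-\partial_j\mathcal L(w)|\le\delta_j$.

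**Assumption 4** (Non-uniform variance). For correct $i$, $\operatorname{Var}_{x\sim\mathcal S_i}\partial_j\ell(w,x)\le M+Q\,(\partial_j\mathcal L(w))^2$.

## 4. ARGO with a Capped Block

### 4.1. Overview of the protocol

Fix a block size $b$ and a quorum $v>2f$. Iteration $k$ has three steps.

1. The server draws a uniform permutation $C_k$ of $[d]$. It sends $(w_k,C_k)$ to $q$ workers selected independently of $C_k$.
2. Each correct worker $i$ draws a mini-batch and masks $w_k$ to the first $b_i$ coordinates of $C_k$. It returns these coordinates of its gradient at the masked point.
3. Let $\mathcal B_k$ be the first $b$ coordinates of $C_k$. For $j\in\mathcal B_k$, the server drops the $f$ largest and $f$ smallest reports and averages the rest into $\{\mathrm{AG}_k\}_j$. The other coordinates of $\mathrm{AG}_k$ are zero, and $w_{k+1}=w_k-\gamma\,\mathrm{AG}_k$.

We assume that each selection contains at least $v$ correct workers with $b_i\ge b$. This is Algorithm 1 of [1], with uniform permutations and Trimmed Mean. The only change is the cap at $b$, which stops Byzantine workers from choosing where the block ends.

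### 4.2. Time complexity

The cap adds no work. The server handles at most $qb$ numbers per iteration, and a member of the quorum needs a budget $\lambda_i\tau\geq bs_i$.

## 5. Theoretical Guarantees

### 5.1. Overview of the main result

For $B\subseteq[d]$ and $a\in\mathbb R^d_+$, let $\mathrm{Box}(B,a)$ be the set of vectors $x$ supported on $B$ with $|x_j|\le a_j$ for all $j$. For a sufficiently large universal constant $C$, define
$$\omega=C\ln(2d)\,\big(\ln\ln(16d/b)\big)^8 .$$

**Theorem 1** (Non-convex paving). *Let $F:\mathbb R^d\to\mathbb R$ have $L$-Lipschitz partial derivatives and a $\Lambda$-Lipschitz gradient. Let $\mathcal B$ be a uniform subset of $[d]$ of size $b$. For all $w\in\mathbb R^d$ and $a\in\mathbb R_+^d$,*
$$\mathbb E\max_{x\in\mathrm{Box}(\mathcal B,a)}\big|F(w+x)-F(w)-\langle\nabla F(w),x\rangle\big|\le\omega\Big(L+\frac bd\Lambda\Big)\frac bd\|a\|^2 .$$

The factor $\frac bd\|a\|^2$ is the expected squared radius of the box. The curvature available to the adversary is thus $\tilde O(L+\Lambda b/d)$, instead of $\sqrt b\,L$.

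*Proof.* (Sketch) We hide the block inside a larger random set. After revealing a small amount of information, the maximizer becomes conditionally subgaussian. We may then replace it, at little cost in $\mathbb EF$, by any other conditionally subgaussian vector with the same conditional mean. Since little was revealed, most coordinates of the block still look like those of the larger set, so the replacement can be flatter. Repeating this flattens almost all of the vector, and only the flat part is charged to $\Lambda$. **The full proof is in the supplementary material.** □

The theorem does not follow by paving the Hessian, because the restriction of $F$ to *every* block may have curvature of order $\sqrt b\,L$. To see this, let $u_B$ be the normalized indicator of a block $B$. Take smooth cut-offs $\chi_B$ with values in $[0,1]$ and disjoint compact supports, each equal to $1$ near some point supported on $B$. For small $t$, the function $\sum_B\sqrt b\,t^2\cos(\langle u_B,x\rangle/t)\chi_B(x)$ has $L\le2$, and has curvature $\sqrt b$ somewhere on each block.

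### 5.2. Convergence analysis

We first check that the protocol fits Definition 2. Set
$$\Delta=\sum_{i=1}^q\frac1{\max\{i,v\}-2f}\le\frac v{v-2f}\Big(1+\ln\frac qv\Big).$$

**Lemma 2.** *Under Assumptions 3 and 4 and controlled masking, every execution has $(U,V)$-bounded errors with*
$$U=2\Delta\big(\|\delta\|^2+dM/s+d\bar\epsilon^2\big),\qquad V=2\Delta Q/s.$$

*Proof.* Let $g=\nabla\mathcal L(w_k)$, and number the selected correct workers by decreasing $b_i$. By Lemma 1, a report of worker $i$ on coordinate $j$ lies within $e_{ij}=|\{G_i(w_k)\}_j-g_j|+\bar\epsilon$ of $g_j$. These numbers are independent of $C_k$.

The $t$-th largest report that survives trimming is at most the $t$-th largest correct report, and symmetrically from below. So the survivors other than $g_j$ can be matched to distinct correct reports that are at least as far from $g_j$. If worker $i$ reports on $j\in\mathcal B_k$, there are at least $\max\{i,v\}-2f$ survivors. Jensen's inequality gives
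$$(\{\mathrm{AG}_k\}_j-g_j)^2\le r_j^2:=\sum_i\frac{e_{ij}^2}{\max\{i,v\}-2f}.$$
Finally, $\mathbb E_ke_{ij}^2\le2\delta_j^2+2(M+Qg_j^2)/s+2\bar\epsilon^2$. □

For the rest of this section, we suppose that Assumption 1 holds, that errors are $(U,V)$-bounded with $V<1$, and that
$$\gamma=\frac{1-V}{16\,\omega\,(L+\Lambda b/d)}.$$

**Lemma 3.** *At every iteration,*
$$\mathbb E_k\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac{\gamma b}{4d}\Big((1-V)\|\nabla\mathcal L(w_k)\|^2-3U\Big).$$

*Proof.* Let $g=\nabla\mathcal L(w_k)$, and condition on the past and on $r$. The block is still uniform. The update lies in $\mathrm{Box}(\mathcal B_k,a)$ with $a_j=\gamma(|g_j|+r_j)$, and $g_j\{\mathrm{AG}_k\}_j\ge(g_j^2-r_j^2)/2$ on the block. By Theorem 1, the expected change of $\mathcal L$ is at most
$$\frac{\gamma b}d\Big(-\frac{\|g\|^2-\|r\|^2}2+\frac{1-V}8\big(\|g\|^2+\|r\|^2\big)\Big).$$
Average over $r$, using $\mathbb E_k\|r\|^2\le U+V\|g\|^2$ and $V<1$. □

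**Theorem 2** (Strongly convex convergence). *If Assumption 2 also holds, then*
$$\mathbb E\mathcal L(w_{K+1})-\mathcal L^*\le\Big(1-\frac{(1-V)^2\mu}{32\,\omega\,(Ld/b+\Lambda)}\Big)^{K}D_0+\frac{3U}{2\mu(1-V)}.$$

*Proof.* Insert $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ into Lemma 3 and iterate. □

**Theorem 3** (Non-convex convergence). *Without any convexity,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal L(w_k)\|^2\le\frac{64\,\omega\,(Ld/b+\Lambda)D_0}{(1-V)^2K}+\frac{3U}{1-V}.$$

*Proof.* Sum Lemma 3 over $k$ and use $\mathcal L\ge\mathcal L^*$. □

### 5.3. Interplay between hardware and other factors

**Hardware capabilities vs convergence speed.** The two terms of $Ld/b+\Lambda$ are equal at $b=dL/\Lambda$. Theorem 3 therefore gives the following.

**Corollary 1.** *If $V\le1/2$ and $b\ge dL/\Lambda$, the average expected squared gradient norm is at most $6U+\varepsilon^2$ after $\lceil512\,\omega\Lambda D_0/\varepsilon^2\rceil$ iterations. Up to a factor $O(\omega)$, this is the iteration bound of full gradient descent. For $\Lambda=\sqrt d\,L$, blocks of size $\lceil\sqrt d\rceil$ suffice.*

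The table lists the coefficient of $D_0/\varepsilon^2$ in each iteration bound, up to constants.

| Result | General | $\Lambda=\sqrt d\,L$, $b=\sqrt d$ |
|---|---|---|
| ARGO [1, Theorem 2] | $d^{3/2}L/b$ | $dL$ |
| ARGO, learning rate from the supplement of [1] | $dL/\sqrt b$ | $d^{3/4}L$ |
| RoSDHB [3] | $\Lambda d/b$ | $dL$ |
| **Theorem 3** | $\omega(Ld/b+\Lambda)$ | $\omega\sqrt d\,L$ |
| Full gradients | $\Lambda$ | $\sqrt d\,L$ |

The analysis of [3] uses only $\Lambda$, and also covers aggregation rules that are not coordinate-wise. Since Assumption 1 always holds with $L=\Lambda$, our iteration bound never exceeds theirs by more than $O(\omega)$. It can be smaller by a factor of order $\sqrt d/\omega$.

**Hardware capabilities vs Byzantine resilience.** The larger learning rate does not inflate the error floor. Consider the setting of [3], where all workers report exact partial derivatives of local losses $\mathcal L_i$, the loss $\mathcal L$ is the mean of the correct ones, and
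$$\frac1{n-f}\sum_{i\text{ correct}}\|\nabla\mathcal L_i-\nabla\mathcal L\|^2\le G^2+B^2\|\nabla\mathcal L\|^2 .$$
For $f\le n/3$, the squared error of Trimmed Mean on a coordinate is at most $\kappa=O(f/n)$ times the empirical variance of the correct reports [4]. Definition 2 then holds with $U=\kappa G^2$ and $V=\kappa B^2$. When $\kappa B^2\le1/2$, the floor is $O(G^2f/n)$ for every $b$, which is the optimal order even for $b=d$ [4].

With masked models, the floor also contains the term in $\bar\epsilon$. That term may depend on the hardware, and we do not remove it.

## 6. Worst-Case Evaluation

We evaluate our bounds on three explicit instances. The first two use exact partial derivatives and no Byzantine worker.

**Proposition 1.** *Let $d\ge4$ and $0<2\mu\le L\le\Lambda\le\sqrt d\,L$. On some quadratic with these constants, every constant learning rate for which ARGO converges in mean square needs $\Omega((Ld/b+\Lambda)/\mu)$ iterations to halve the expected first coordinate of the error.*

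*Proof.* Take $\mathcal L(w)=\frac12w^\top Hw$ with $H=\operatorname{diag}(\mu,L)\oplus(\mu I+\frac\Lambda4uu^\top)$, where $u$ is the normalized all-ones vector of $\mathbb R^{d-2}$. The rows of $H$ have norm at most $L$, and $\|H\|\le\Lambda$. Start from the all-ones vector, and write $p=b/d$, so that $\mathbb Ew_{k+1}=(I-\gamma pH)\mathbb Ew_k$.

If $\gamma\ge2/L$, the second coordinate never shrinks. If $\gamma\ge8/(p\Lambda)$, the mean component along $u$ never shrinks. Hence $\gamma<10/(L+p\Lambda)$, while the first coordinate has mean $(1-\gamma p\mu)^{k-1}$. □

Call a server *zero-respecting* if it keeps each coordinate at zero until it has received a nonzero report for it. This covers ARGO started at zero, with any learning-rate schedule and with momentum. Blocks remain uniform and are drawn after the iterate is fixed. The next bound adapts the chain arguments of [19, 20, 21].

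**Proposition 2.** *There is a universal $c>0$ with the following property. If $\varepsilon^2\le cLD_0$ and $d\ge(\Lambda/L)^2\Lambda D_0/\varepsilon^2$, there is a loss with constants $L,\Lambda$ and initial gap at most $D_0$ such that, for every zero-respecting server, with probability at least $1/2$ the first $c(Ld/b+\Lambda)D_0/\varepsilon^2$ iterates all have gradient norm above $\varepsilon$.*

*Proof.* By [20, Lemma 2], for each $T$ there is $\Psi:\mathbb R^T\to\mathbb R$ with a $152$-Lipschitz gradient such that:

- $\Psi(0)-\inf\Psi\le12T$;
- $\|\nabla\Psi(y)\|>1$ whenever $y_T=0$;
- if $y$ vanishes after coordinate $i$, then $\nabla\Psi(y)$ vanishes after coordinate $i+1$.

Let $(A,m)=(L,1)$ if $Ld/b\ge\Lambda$, and $(A,m)=(\Lambda,\lceil\Lambda^2/L^2\rceil)$ otherwise. Set $T=\lfloor AD_0/(1824\varepsilon^2)\rfloor$ and $t=152\varepsilon/A$, so that $mT\le d$. Let the rows of $P$ be the normalized indicators of $T$ disjoint groups of $m$ coordinates, and define
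$$\mathcal L(w)=\frac{At^2}{152}\Psi(Pw/t).$$
The gap is at most $D_0$, the gradient is $A$-Lipschitz, and the partial derivatives are $A/\sqrt m$-Lipschitz. The gradient norm exceeds $\varepsilon$ while the last group is zero.

The index of the last group with a nonzero report grows by at most one per iteration. When $m=1$, it grows with probability at most $b/d$. Reaching the last group therefore takes at least $T$ iterations. When $m=1$, Markov's inequality shows that it takes more than $Td/(2b)$ with probability at least $1/2$. □

Coordinate descent is usually analyzed with a bound on $\partial_j^2F$ only. Against an adversary, this cannot replace Assumption 1.

**Proposition 3.** *Let $d$ be a power of two and let $b$ be even. Some quadratic form $F$ has $|\partial_j^2F|=1$ and $\Lambda=\sqrt d$, yet $\max_{\mathrm{Box}(B,\mathbf 1)}|F|\ge b^{3/2}/4$ for every block $B$ of size $b$.*

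*Proof.* Let $F(x)=\frac12x^\top Hx$ with $H$ a symmetric Hadamard matrix, and split $B$ into halves. Put random signs $x$ on one half, and the signs $y$ of $Hx$ on the other. Khintchine's inequality gives $\mathbb E\,y^\top Hx\ge\frac b2\sqrt{b/4}$. Now use $F(x+y)-F(x-y)=2y^\top Hx$. □

For $b\le\sqrt d$, the conclusion of Theorem 1 with $L=1$ would give at most $2\omega b$.

## 7. Conclusion

The worst-case speed of ARGO stops depending on hardware at blocks of size $dL/\Lambda$, up to the factor $\omega$. This holds for non-convex losses and against Byzantine workers who see the random order, and it preserves the optimal order of the error floor.

Three questions remain open. (1) Can $\omega$ be replaced by a constant? (2) Does Theorem 1 hold with a Euclidean ball in place of the box? This would cover rules such as the geometric median. (3) Does it extend to the architecture-dependent random orders that [1] uses for neural networks?

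---

# Supplementary material: proof of Theorem 1

Symbols introduced here are local to this proof. We write $a\odot x$ for the coordinate-wise product. A random vector $X$ is *subgaussian with variances* $(\sigma_j^2)$ if
$$\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le e^{\sum_j\sigma_j^2u_j^2/2}\quad\text{for all }u.$$

## S.1. Results used from the literature

Let $G$ be a standard Gaussian vector. Write $Y\preceq Y'$ if $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ for all convex $\phi$.

- **(R1)** [13, Theorem 1.1] There is a universal $c$ such that every centered subgaussian $Y$ with unit variances satisfies $Y\preceq cG$.
- **(R2)** [14, Proposition 3.3] If $Y$ takes finitely many values and $Y\preceq G/2$, there is a coupling with $\mathbb E[G\mid Y]=Y$ in which each conditional law of $G$ given $Y$ has a smooth log-concave density with respect to the standard Gaussian measure.
- **(R3)** [16] Every law with such a density is the law of $\Psi(G)$ for some $1$-Lipschitz map $\Psi$.

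## S.2. A Taylor bound for subgaussian vectors

The Itô representation below is used in the same way in [14, 15].

**Lemma 4.** *Let $g$ be smooth, with Hessian rows of norm at most $L'$ everywhere. Let $X$ take finitely many values and be subgaussian with variances $(\sigma_j^2)$. Then*
$$|\mathbb Eg(X)-g(\mathbb EX)|\le4c^2L'\sum_j\sigma_j^2 .$$

*Proof.* Denote the right-hand side by $A$. Coordinates with $\sigma_j=0$ are constant, and we discard them. Let $\Sigma=\operatorname{diag}(\sigma_j)$, and set
$$Y=(2c\Sigma)^{-1}(X-\mathbb EX),\qquad\phi(y)=g(\mathbb EX+2c\Sigma y).$$
For a Hessian $H$ of $g$, let $|H|=(H^2)^{1/2}$. Both $|H|\pm H$ are positive semidefinite, and $|H|_{jj}\le\||H|e_j\|=\|He_j\|\le L'$. So, for every matrix $J$ of operator norm at most one,
$$|\operatorname{tr}(J^\top\nabla^2\phi\,J)|\le4c^2\operatorname{tr}(\Sigma|H|\Sigma)\le A .$$

Let $\Psi$ be $1$-Lipschitz and let $W$ be a Brownian motion. The martingale $\mathbb E[\Psi(W_1)\mid W_t]$ has differential $J_t\,dW_t$ with $\|J_t\|\le1$, since heat flow preserves Lipschitz constants. As $\nabla\phi$ grows at most linearly, Itô's formula gives
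$$|\mathbb E\phi(\Psi(G))-\phi(\mathbb E\Psi(G))|\le A/2.\tag{1}$$

Taking the identity in (1) gives $|\mathbb E\phi(G)-\phi(0)|\le A/2$. By (R1), $Y\preceq G/2$, so we may use the coupling of (R2). By (R3), inequality (1) applies to each conditional law of $G$, which gives $|\mathbb E\phi(G)-\mathbb E\phi(Y)|\le A/2$. Add the two bounds. □

## S.3. Becoming subgaussian by revealing little

The next lemma reads subgaussianity off the classical optimality condition for mixture likelihoods [17], which is also that of rate-distortion theory. Decompositions in a similar spirit appear in [18]. Mutual information $I$ is measured in nats.

**Lemma 5.** *Let $Z$ take finitely many values, let $\sigma_j>0$, and put $\psi(z)=\sum_jz_j^2/(2\sigma_j^2)$. There is a finitely valued $\Theta$, drawn from $Z$ by a Markov kernel, such that:*

1. *given $\Theta$, the vector $Z$ has mean $\Theta$ and is subgaussian with variances $(\sigma_j^2)$;*
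2. *$I(\Theta;Z)\le\mathbb E\psi(\Theta-z_0)$ for every fixed $z_0$.*

*Proof.* Let $\mathcal K$ be the convex hull of the values of $Z$. For a probability measure $\nu$ on $\mathcal K$, let $W_\nu(z)=\int e^{-\psi(z-\theta)}\nu(d\theta)$. The vectors $(W_\nu(z))_z$ form the convex hull of a compact set in finite dimension. Hence $\mathbb E\ln W_\nu(Z)$ has a finitely supported maximizer $\nu$.

Differentiating toward a point mass gives
$$R(\theta):=\mathbb E\big[e^{-\psi(Z-\theta)}/W_\nu(Z)\big]\le1\qquad(\theta\in\mathcal K).$$
This extends to all $\theta$, because projecting $\theta$ onto $\mathcal K$ in the norm $\sqrt\psi$ does not increase any $\psi(z-\theta)$. Since $\int R\,d\nu=1$, we have $R=1$ on the support of $\nu$.

Define $\mathbb P(\Theta=\theta\mid Z=z)=\nu(\theta)e^{-\psi(z-\theta)}/W_\nu(z)$. Then $\Theta$ has law $\nu$. For any $u$, setting $y_j=\sigma_j^2u_j$ gives
$$\mathbb E\big[e^{\langle u,Z-\theta\rangle-\sum_j\sigma_j^2u_j^2/2}\,\big|\,\Theta=\theta\big]=R(\theta+y)\le1 .$$
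Letting $u\to0$ identifies the conditional mean as $\theta$, which proves the first claim.

Comparing $\nu$ with the point mass at $\mathbb EZ$ gives
$$I(\Theta;Z)=-\mathbb E\psi(Z-\Theta)-\mathbb E\ln W_\nu(Z)\le\mathbb E\psi(Z-\mathbb EZ)-\mathbb E\psi(Z-\Theta)=\mathbb E\psi(\Theta-\mathbb EZ).$$
Since $\mathbb E\Theta=\mathbb EZ$, the last term is at most $\mathbb E\psi(\Theta-z_0)$. □

## S.4. Flattening a vector by one level

Let $p\le1/4$ be a power of two. Define amplitudes
$$\alpha_0=1,\qquad\alpha_{l+1}=\max\{\alpha_l^2/2,\,2p\},$$
and stop at the first index $h$ with $\alpha_h=2p$. The number of levels is $N=h+1=1+\lceil\log_2\log_2(1/p)\rceil$. All amplitudes are powers of two, so
$$\alpha_l^2/2\le\alpha_{l+1}\le\alpha_l/2\qquad(l<h).\tag{2}$$

Give the coordinates independent levels $\rho_j$, with $\mathbb P(\rho_j=l)=p/\alpha_l$ for $0\le l\le h$. By (2), these probabilities sum to less than one. With the remaining probability, let $\rho_j=\infty$, and put $\alpha_\infty=0$. Note that $\mathbb E\alpha_{\rho_j}=Np$.

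Call $X$ *admissible* if it is defined on a finite probability space together with the levels, and $|X_j|\le\alpha_{\rho_j}$ for all $j$. It may depend on all the levels in any way. Its masses are
$$M_l=\sum_j\mathbb E\big[|X_j|\mathbf 1\{\rho_j=l\}\big],\qquad M=\sum_{l=0}^hM_l,\qquad M_{h+1}=0 .$$

**Lemma 6.** *Let $X$ be admissible and let $l<h$. There is an admissible $X'$, with masses $M_i'$, such that:*

1. *$\mathbb E|X_j'|\le\mathbb E|X_j|$ for all $j$, $M_i'\le M_i$ for $i\notin\{l,l+1\}$, and $M'_l+M'_{l+1}\le M_l+M_{l+1}$;*
2. *$M_l'\le M_{l+1}+M/(2N^2)$;*
3. *for a universal $C_1$ and every smooth $g$ with Hessian rows of norm at most $2L$,*
$$|\mathbb Eg(a\odot X)-\mathbb Eg(a\odot X')|\le C_1N^5Lp\|a\|^2 .$$

*Proof.* Put $\eta=1/(4N^2)$ and $\zeta=\eta^2/72$.

**A) Hiding one level.** Let $\mathcal F$ record all the levels, except that it does not distinguish $l$ from $l+1$. Let $J=\{j:\rho_j\in\{l,l+1\}\}$, and for $j\in J$ let $\xi_j=\mathbf 1\{\rho_j=l\}$. Given $\mathcal F$, these indicators are independent with mean
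$$\pi=\frac{\alpha_{l+1}}{\alpha_l+\alpha_{l+1}}\le\frac13 .$$
Set $\beta_j=\alpha_{l+1}$ for $j\in J$, and $\beta_j=\alpha_{\rho_j}$ otherwise. Then $\beta_j$ is $\mathcal F$-measurable and $\mathbb E\beta_j\le Np$. Coordinates with $\beta_j=0$ stay at zero and are omitted from the sums below.

On each atom of $\mathcal F$, apply Lemma 5 to $Z=(X,\xi)$, with variance $\beta_j/(2\zeta)$ for $X_j$ and variance $1/2$ for $\xi_j$. Let $\mathcal G$ be generated by $\mathcal F$ and $\Theta$. The components of $\Theta$ are
$$m_j=\mathbb E[X_j\mid\mathcal G],\qquad\pi_j=\mathbb E[\xi_j\mid\mathcal G].$$

**B) Little is revealed.** Let $\mathcal E=\mathbb E\sum_{j\in J}(\pi_j-\pi)^2$. We use, in this order, Pinsker's inequality with the conditional independence of the $\xi_j$, data processing, and Lemma 5 with $z_0=(0,\pi\mathbf 1)$:
$$2\mathcal E\le I(\Theta;\xi\mid\mathcal F)\le I(\Theta;Z\mid\mathcal F)\le\zeta\,\mathbb E\sum_j\frac{m_j^2}{\beta_j}+\mathcal E.\tag{3}$$
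For $j\notin J$, we have $m_j^2/\beta_j\le|m_j|$. For $j\in J$, admissibility gives
$$|m_j|\le\pi_j\alpha_l+(1-\pi_j)\alpha_{l+1}\le2\alpha_{l+1}+\alpha_l|\pi_j-\pi|.\tag{4}$$
Multiplying by $|m_j|$ gives $m_j^2\le2\alpha_{l+1}|m_j|+\frac12m_j^2+\frac12\alpha_l^2(\pi_j-\pi)^2$. By (2),
$$m_j^2/\beta_j\le4|m_j|+2(\pi_j-\pi)^2 .$$
Since $\mathbb E\sum_j|m_j|\le M$, inequality (3) yields $\mathcal E\le4\zeta M+2\zeta\mathcal E$. Therefore
$$\mathcal E\le8\zeta M.\tag{5}$$

**C) The new vector.** For $j\notin J$, let $X_j'=m_j$. For $j\in J$, level $l+1$ can carry a conditional mass of $c_j=(1-\pi_j)\alpha_{l+1}$, and we fill it first:
$$X_j'=\operatorname{sign}(m_j)\left[\frac{(|m_j|-c_j)_+}{\pi_j}\,\xi_j+\frac{\min\{|m_j|,c_j\}}{1-\pi_j}\,(1-\xi_j)\right],$$
with $0/0=0$. By (4), $X'$ is admissible. Moreover,
$$\mathbb E[X_j'\mid\mathcal G]=m_j,\qquad\mathbb E[\,|X_j'|\mid\mathcal G]=|m_j|\le\mathbb E[\,|X_j|\mid\mathcal G].$$
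The events $\{j\in J\}$ and $\{\rho_j=i\}$, for $i\notin\{l,l+1\}$, belong to $\mathcal G$. Claim 1 follows.

**D) The cost.** Given $\mathcal G$, the coordinate $X'_j$ is constant for $j\notin J$. For $j\in J$, it is an affine function of $\xi_j$ with slope at most $\alpha_l$ in absolute value. Since $\xi$ is conditionally subgaussian with variances $1/2$, and $\alpha_l^2/2\le\alpha_{l+1}$, the vector $X'$ is conditionally subgaussian with variances $(\beta_j)$.

The vectors $a\odot X$ and $a\odot X'$ have the same conditional mean. Applying Lemma 4 to each of them, given $\mathcal G$, bounds the difference in Claim 3 by
$$8c^2L\Big(\frac1{2\zeta}+1\Big)\sum_ja_j^2\,\mathbb E\beta_j\le C_1N^5Lp\|a\|^2 .$$

**E) The mass left at level $l$.** For $j\in J$, let $y_j=\mathbb E[\,|X_j|\xi_j\mid\mathcal G]$ and $z_j=\mathbb E[\,|X_j|(1-\xi_j)\mid\mathcal G]$. Since $|m_j|\le y_j+z_j$,
$$M_l'=\mathbb E\sum_{j\in J}(|m_j|-c_j)_+\le M_{l+1}+\mathbb E\sum_{j\in J}(y_j-c_j)_+.\tag{6}$$
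We claim that
$$(y_j-c_j)_+\le\eta y_j+9(\pi_j-\pi)^2/\eta.\tag{7}$$
We may assume that $y_j>c_j$. If $\pi_j>2/3$, the left side is at most $1\le9(\pi_j-\pi)^2$. Otherwise, $y_j>\alpha_{l+1}/3\ge\alpha_l^2/6$. Using $y_j\le\pi_j\alpha_l$, we then get
$$y_j-c_j\le(\alpha_l+\alpha_{l+1})(\pi_j-\pi)\le\tfrac32\sqrt{6y_j}\,|\pi_j-\pi|\le\eta y_j+\frac{27}{8\eta}(\pi_j-\pi)^2 .$$
This proves (7). By (5) and (7), the last term of (6) is at most $\eta M+72\zeta M/\eta=2\eta M$. This is Claim 2. □

## S.5. Completing the proof

**A) Reductions.** Convolution with a smooth, compactly supported probability density preserves both Lipschitz constants, and approximates $F$ and $\nabla F$ locally uniformly. We may therefore assume that $F$ is smooth. After a translation and the subtraction of an affine function, we may also assume that $w=0$, $F(0)=0$ and $\nabla F(0)=0$.

Each box contains $0$, so $\max|F|\le\max F+\max(-F)$. It is thus enough to bound the expectation of
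$$\Gamma(B)=\max_{x\in\mathrm{Box}(B,a)}F(x),$$
which is nonnegative and increasing in $B$.

If $b/d>1/4$, the inequality $F(x)\le\Lambda\|x\|^2/2$ gives $\mathbb E\Gamma(\mathcal B)\le2\Lambda(b/d)^2\|a\|^2$, and we are done.

Otherwise, let $p\le1/4$ be the power of two in $[b/d,2b/d)$. Draw the levels of Section S.4, and let $S=\{j:\rho_j=0\}$. A binomial variable with integer mean $b$ has median $b$, so $|S|\ge b$ with probability at least $1/2$. On that event, a uniform $b$-subset of $S$ is uniform in $[d]$. Hence
$$\mathbb E\Gamma(\mathcal B)\le2\,\mathbb E\Gamma(S).$$
Choosing a maximizer for each $S$, we write $\Gamma(S)=F(a\odot X)$, where $X$ is admissible and $\mathbb E|X_j|\le p$ for all $j$.

**B) Absorbing the flat part.** We use the upper Moreau envelopes of $F$. Let $F_0=F$ and
$$F_t(x)=\max_y\Big\{F(x+y)-\frac{\|y\|^2}{2t}\Big\},\qquad0<t\le\frac1{2\Lambda}.$$
The objective is strongly concave in $y$. Its maximizer solves $y=t\nabla F(x+y)$ and is smooth in $x$. Therefore
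$$\nabla F_t(x)=\nabla F(x+y),\qquad\nabla^2F_t(x)=(I-tH)^{-1}H,\quad\text{where }H=\nabla^2F(x+y).$$
As $\|(I-tH)^{-1}\|\le2$, the Hessian of $F_t$ has columns, and hence rows, of norm at most $2L$. Also $F_t(0)=0$ and $\nabla F_t(0)=0$. Integrating $|\partial_jF_t(ux)|\le2Lu\|x\|$ over $u\in[0,1]$ gives
$$F_t(x)\le L\|x\|_1\|x\|.\tag{8}$$
Finally, the inequality $\|y+z\|^2/(s+t)\le\|y\|^2/s+\|z\|^2/t$ gives
$$F_t(x+y)\le F_{t+s}(x)+\frac{\|y\|^2}{2s}\qquad\Big(t+s\le\frac1{2\Lambda}\Big).\tag{9}$$
For $t=0$, (9) holds by the definition of $F_s$.

**C) The iteration.** Let $T=\lceil2N^3\ln(Nd)\rceil$ and $s=1/(2\Lambda T)$. Starting from $t=0$, we update the pair $(t,X)$ exactly $T$ times. We track the value $\mathbb EF_t(a\odot X)$ and the potential
$$\Phi=\sum_{i=0}^h(M_0+\dots+M_i),\qquad M\le\Phi\le NM .$$
Since $M=\sum_{l=0}^h(l+1)(M_l-M_{l+1})$, some level $l$ satisfies $M_l-M_{l+1}\ge M/N^2$. There are two cases.

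- **If $l<h$,** replace $X$ by the vector of Lemma 6. No partial sum in $\Phi$ increases, and the one ending at $l$ falls by at least $M/(2N^2)$. The tracked value falls by at most $C_1N^5Lp\|a\|^2$.
- **If $l=h$,** let $Y_j=X_j\mathbf 1\{\rho_j=h\}$, and replace $(t,X)$ by $(t+s,X-Y)$. Then $\Phi$ falls by $M_h\ge M/N^2$. By (9) and $|Y_j|\le2p$, the tracked value falls by at most $2p\Lambda T\sum_ja_j^2\,\mathbb E|Y_j|$.

Throughout, $t\le1/(2\Lambda)$. For each $j$, the quantity $\mathbb E|X_j|$ starts at most at $p$, never increases, and loses $\mathbb E|Y_j|$ at each step of the second kind. These steps therefore cost at most $2T\Lambda p^2\|a\|^2$ in total.

Each step multiplies $\Phi$ by at most $1-1/(2N^3)$. Initially $\Phi\le Npd$, so at the end $\mathbb E\|X\|_1=M\le p$. By (8) and $|X_j|\le1$, the final tracked value is at most $L\|a\|^2\,\mathbb E\|X\|_1\le Lp\|a\|^2$.

Adding the costs gives
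$$\mathbb E\Gamma(S)\le\big((C_1N^5T+1)L+2Tp\Lambda\big)\,p\|a\|^2 .$$
We have $p<2b/d$, $N=O(\ln\ln(16d/b))$ and $N^5T=O(N^8\ln(2d))$. Together with part A, this proves Theorem 1. □
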